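# Asymptotic Theory of Overtraining for Arbitrary Analytic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The large-sample behavior of overtraining is determined for learning machines with an analytic loss. The Fisher information may degenerate in any way, and the teacher need not be realizable. Wherever learning has nearly come to rest close to the optimal set, the excess generalization error is either zero or of order $t^{-\beta}$. Here $t$ is the number of examples and $\beta$ is one of finitely many rationals. The error equals $2\beta-1$ times the amount by which the training error lies below that of the optimal machine. Gradient descent obeys this law at all but a negligible number of steps. On the time scale $t^\beta$ its limiting trajectories perform gradient *ascent* on the generalization error. Stopping on a small gradient is therefore asymptotically never worse than exhaustive training, whereas cross-validation with a fixed split cannot detect overtraining reliably. For a two-layer network, the gradient rule has error of order $1/t$, while exhaustive training and cross-validated stopping both incur order $t^{-2/3}$.**

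***Index Terms*—Asymptotic analysis, cross-validation, early stopping, overtraining, resolution of singularities, singular models.**

## I. Introduction

A NETWORK trained by gradient descent lowers its training error at every step. Its generalization error is commonly believed to fall with the training error at first and to rise afterwards. A theory of overtraining should say when the rise takes place, how large it is, and how to avoid it.

Amari, Murata, Müller, Finke, and Yang [1] studied these questions for a realizable machine with $m$ parameters and a Fisher matrix of full rank. With $t$ examples, even an ideal stopping time saves only $1/(4t)$ of the error $m/(2t)$, and cross-validated stopping is worse than not stopping. In that setting overtraining almost disappears.

The rank condition fails as soon as a network has more units than its teacher needs. The optimal parameters then form a set of positive dimension, usually with singular points, and no quadratic approximation is available [2]. Fukumizu [3] observed strong overtraining in this situation and analyzed it for three-layer linear networks. Watanabe [4] built a general statistical theory on resolution of singularities. It treats Bayes estimation and the global maximum likelihood estimator, whose two errors are symmetric in the realizable case [4, Sec. 6.4]. It does not treat learning trajectories. For unrealizable singular machines, Watanabe [5] found an example whose Gibbs errors have order $t^{-2/3}$ and ratio $1:3$, and asked for a general theory.

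The dynamical results known to us need further structure. Li and Giessing [6] linearize gradient flow about the population trajectory. Montanari and Urbani [7] separate the time scales of learning and overfitting in a mean-field theory of large two-layer networks. Slow motion along a set of minima has been derived when the set is a manifold with a nondegenerate normal Hessian [8]–[10]. For singular sets, Larsson [11] describes a candidate limit of Langevin dynamics and leaves convergence open.

The present paper removes both the rank condition and realizability, and puts no condition on the singularities (Section II). We first prove an exchange law between the two errors at all nearly stationary points (Section III). It shows that late training is pure overtraining. In the realizable case, the generalization error rises by exactly the amount by which the training error falls, for the individual sample and not only on average (Section IV). We then find the duration of this phase and its equation of motion (Section V). The consequences for early stopping are drawn in Section VI, and Section VII shows that they can affect the rate of convergence.

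## II. Analytic Stochastic Networks

Let $z_1,\dots,z_t$ be i.i.d. input–output pairs. Let $l(z,w)$ be the loss of the network with parameter $w$ in a connected open set $U\subset\mathbb R^m$, and put

$$R_{\rm gen}(w)=E[l(z,w)],\qquad R_{\rm train}(w)=\frac1t\sum_{i=1}^t l(z_i,w).\tag{1}$$

Three assumptions are made.

1) Every point of $U$ has a complex neighborhood on which $l(z,\cdot)$ is holomorphic and bounded by a square-integrable function of $z$.
2) The set $W_0$ of minimizers of $R_{\rm gen}$ in $U$ is nonempty, and all its points give the same function $l(\cdot,w_0)$ almost surely.
3) Learning is observed in a compact set $W\subset U$ that meets $W_0$ and contains no stationary point of $R_{\rm gen}$ outside $W_0$.

The first holds for networks of any depth with analytic activations and bounded inputs, under the softmax loss or under the squared error with outputs of finite fourth moment. The second asks for uniqueness of the optimal *function*, and is automatic when the teacher is realizable. Since $U$ may be chosen small, local minima are covered as well.

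With $f(z,w)=l(z,w)-l(z,w_0)$, define

$$K(w)=E[f],\qquad K_t(w)=R_{\rm train}(w)-R_{\rm train}(w_0),\qquad V(w)=\operatorname{Var}[f].\tag{2}$$

Thus $K\ge0$ is the excess generalization error. All three functions vanish on $W_0$. We exclude the trivial case $V\equiv0$. The Łojasiewicz gradient inequality [12] and assumption 3) give $c>0$ and $0<\theta<1$ with

$$|\nabla K|\ge cK^\theta\quad\text{on }W.\tag{3}$$

The same inequality shows that 3) holds for the part of any compact set on which $K$ is small enough.

By the *realizable case* we mean the log-likelihood loss with bounded inputs, additive Gaussian noise or softmax outputs, and a teacher in the model. Then $V\asymp K$ near $W_0$. Indeed, for unit Gaussian noise and output discrepancy $\Delta$ we have $K=E|\Delta|^2/2$ and $V=E|\Delta|^2+\operatorname{Var}(|\Delta|^2/2)$. For softmax outputs, $f$ is locally bounded, so $K=E[e^{-f}-1+f]\asymp E[f^2]=V+K^2$.

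## III. Exchange Law for the Two Errors

We use Hironaka's theorem in the following form [12, Sec. 4]. For an analytic $F\not\equiv0$ on $U$, there is a proper surjective analytic map $\pi$ from an $m$-dimensional manifold onto $U$ such that $F\circ\pi$ is locally a monomial times a nonvanishing function. Take $F=KV$. By unique factorization, each factor has this form:

$$K(\pi(u))=u^a\kappa(u),\qquad V(\pi(u))=u^{2b}\tilde\kappa(u),\qquad \kappa,\tilde\kappa>0,\tag{4}$$

where $u^a=\prod_j u_j^{a_j}$ and the $a_j$ are even. By assumption 2), $a_j>0$ implies $b_j>0$.

Choose finitely many such charts, centered at points of $\pi^{-1}(W)$, so that the interiors of their cubes $I=[-1,1]^m$ cover $\pi^{-1}(W)$. We scale them so that (4) and assumption 1) remain valid for $|u_j|<3$.

The next lemma adapts Watanabe's standard form [4] by resolving the mean and the variance together.

*Lemma 1:* Put $G_t=\sqrt t\,(K-K_t)$. In each chart,

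$$K_t(\pi(u))=u^a\kappa(u)-t^{-1/2}u^b\xi_t(u)\tag{5}$$

with $\xi_t$ analytic on $(-2,2)^m$. These random functions can be placed on one probability space, without changing their joint law for any $t$, so that the following hold almost surely.

1) $\xi_t\to\xi$ in $C^1(I)$, and $G_t\to G$ in $C^3$ on a compact neighborhood $W'$ of $W$. The limits are centered Gaussian fields, and $\xi$ is analytic on $(-2,2)^m$.
2) Everywhere on $I$,

$$|\xi(u)|+\sum_j|u_j\partial_j\xi(u)|>0.\tag{6}$$

The proof is in Appendix A. From now on we fix such a realization and take $t$ large. The positive constants $c,C$ and those in $O(\cdot)$ may depend on the realization, but not on $t$, $w$, or the learning step. Under the original sampling, $O$ and $o$ are thus read as $O_p$ and $o_p$.

The exponents of the machine form the finite set

$$B=\left\{\frac{a_j}{2(a_j-b_j)}:\ a_j>b_j\text{ in some chart}\right\}\subset\mathbb Q\cap(\tfrac12,\infty).\tag{7}$$

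In the realizable case $a=2b$ in every chart centered above $W_0$, so $B=\{1\}$. In general every rational above $1/2$ can occur, as the losses $w^a-zw^b$ with standard normal $z$ show.

*Theorem 1:* There are nonrandom $\delta,d>0$ with the following property. Let $w\in W$, $0<K(w)\le t^{-1/8}$, $1\le\lambda\le t^\delta$, and

$$|\nabla K_t(w)|\le\lambda\,\bigl(K(w)+|K_t(w)|\bigr).\tag{8}$$

Then $K_t(w)<0$, and for some $\beta\in B$,

$$K(w)=-(2\beta-1)K_t(w)\bigl(1+O(t^{-\delta})\bigr),\qquad c\lambda^{-d}\le t^\beta K(w)\le C\lambda^d.\tag{9}$$

*Proof:* Write $w=\pi(u)$ with $u\in I$ in any of the charts. Put $N=K-K_t$, $s=K+|N|$, $\sigma=t^{-1/2}|u^b|$, and $D_j=u_j\partial_j$. From (4), (5), and (8),

$$D_jK=a_jK+O(|u_j|K),\quad D_jN=b_jN+t^{-1/2}u^bD_j\xi_t,\quad D_jK-D_jN=O(\lambda|u_j|s).\tag{10}$$

By (6) and compactness, $|\xi_t|+\sum_j|D_j\xi_t|\ge c$ on $I$. Hence $c\sigma\le|N|+\sum_j|D_jN-b_jN|$. Together with (10) and the boundedness of $\xi_t$, this gives

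$$c|N|\le\sigma\le C\lambda s.\tag{11}$$

Since $|D_j\xi_t|\le C|u_j|$, substituting (11) in (10) yields

$$|a_jK-b_jN|\le C\lambda|u_j|\,s\qquad\text{for every }j.\tag{12}$$

Let $A$ be the largest value of $\sum_ja_j$ over the charts. As $K\le t^{-1/8}$, some $i$ has $a_i>0$ and $|u_i|\le Ct^{-1/(8A)}$. Put $\rho=b_i/a_i>0$ and take $\delta\le1/(16A)$. Then (12) for $j=i$ gives

$$K=\rho N\bigl(1+O(t^{-\delta})\bigr).$$

Thus $s\asymp K\asymp N$, and (11) becomes $cK\le\sigma\le C\lambda K$.

If $b_j\ne\rho a_j$, the left side of (12) is now at least $cs$. Therefore

$$|u_j|\ge c/\lambda\qquad\text{whenever }b_j\ne\rho a_j.\tag{13}$$

It follows that $\sqrt t\,\sigma/K^\rho=\kappa^{-\rho}\prod_j|u_j|^{b_j-\rho a_j}$ lies between $c\lambda^{-d'}$ and $C\lambda^{d'}$, where $d'$ depends only on the exponents in (4). Consequently

$$c\lambda^{-d'-1}\le\sqrt t\,K^{1-\rho}\le C\lambda^{d'}.$$

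If also $\delta d'<1/2$, this excludes $\rho\ge1$. So $\beta=1/(2(1-\rho))$ belongs to $B$, and raising to the power $2\beta$ proves the second part of (9). The first follows from $K_t=K-N$ and $\rho/(1-\rho)=2\beta-1$. ■

For the rest of the paper, fix a rational $\beta>1/2$ that exceeds no element of $B$, and put $\rho=1-1/(2\beta)$. We call such a $\beta$ *allowed*. The informative choice is $\beta=\min B$, and $\beta=1$ in the realizable case. Being allowed means that $b_j\ge\rho a_j$ in all charts, or equivalently that

$$V\le CK^{2\rho}\quad\text{near }W,\tag{14}$$

which is the familiar Bernstein condition. By (5), $|K-K_t|\le Ct^{-1/2}K^\rho$ on $W$. Young's inequality then gives

$$K_t\ge-Ct^{-\beta},\qquad K\le2K_t+Ct^{-\beta}.\tag{15}$$

Also, by (3) and the boundedness of $G_t$ and $\nabla G_t$,

$$K>t^{-1/8}\quad\Longrightarrow\quad |\nabla K_t|\ge cK^\theta\ge ct^{-1/8}\ \text{ and }\ K_t\le2K.\tag{16}$$

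Fix $0<\gamma<\min(\delta/2,1/4)$ so small that $B$ has no element in $(\beta,\beta+(2d+1)\gamma]$.

*Corollary 1:* Every $w\in W$ with $|\nabla K_t(w)|\le t^{-\beta+\gamma}$ satisfies

$$K(w)+(2\beta-1)K_t(w)=O(t^{-\beta-\gamma}).\tag{17}$$

*Proof:* By (16), $K\le t^{-1/8}$. We may assume $K+|K_t|>t^{-\beta-\gamma}$. Theorem 1 then applies with $\lambda=t^{2\gamma}$ and gives $\beta'\in B$ with $ct^{-\beta-\gamma}\le K\le Ct^{-\beta'+2d\gamma}$. Hence $\beta'=\beta$, and (9) and (15) give (17). ■

In the realizable case, (17) reads

$$R_{\rm gen}(w)+R_{\rm train}(w)=R_{\rm gen}(w_0)+R_{\rm train}(w_0)+O(t^{-1-\gamma}).\tag{18}$$

The main term on the right depends only on the teacher and the sample. It is the same for all initial values, optimizers, and architectures that realize the teacher. Of two converged networks near the teacher, the one with the *larger* training error therefore generalizes better, by the difference of their training errors.

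For a regular machine with unit Fisher matrix and maximum likelihood estimator $\hat w$, we have $K+K_t\simeq(w-w_0)\cdot(w-\hat w)$. Thus (18) extends to singular machines the sphere with diameter $w_0\hat w$ on which the analysis of [1] rests.

## IV. Shape of the Learning Curve

Consider batch learning from $w(0)\in W$,

$$w(n+1)=w(n)-\varepsilon\nabla R_{\rm train}(w(n)).\tag{19}$$

We write $K(n)$ for $K(w(n))$, and similarly for other functions. Let $L_t\le\infty$ be the last index before the trajectory first leaves $W$. Only $n\le L_t$ are considered.

The constant $\varepsilon$ is chosen, depending only on $K$, $W$, and $W'$, so small that steps from $W$ lie in $W'$ and $\varepsilon\|\nabla^2K_t\|\le1$ there for large $t$. Then

$$K_t(n+1)\le K_t(n)-\tfrac{\varepsilon}{2}|\nabla K_t(n)|^2.\tag{20}$$

Let $n_0$ be the first index with $K_t(n)\le t^{-\beta-\gamma}$, or $L_t$ if there is none.

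*Lemma 2:* We have $n_0=O(t^{\beta-\gamma})$. Moreover, for a constant $\nu>0$,

$$|w(n)-w(k)|\le CK_t(k)^\nu+Ct^{-\beta/2}\qquad(k<n\le n_0),\tag{21}$$

$$\sum_{n_0\le n<L_t}|\nabla K_t(n)|^2\le Ct^{-\beta}.\tag{22}$$

*Proof:* By (16) and (20), only $O(t^{1/4})$ steps have $K>t^{-1/8}$. At any other step $n<n_0$ we have $K_t>0$. By Theorem 1, (8) must fail for $\lambda=t^\gamma$, so $|\nabla K_t|\ge t^\gamma K_t$. If $n+1<n_0$, such a step raises $1/K_t$ by at least $\varepsilon t^{2\gamma}/2$. Before $n_0$, the sequence $1/K_t$ increases and stays below $t^{\beta+\gamma}$. This proves the bound on $n_0$, since $\beta-\gamma>1/4$.

For both kinds of step, $|\nabla K_t|\ge cK_t^{1-\nu}$ with $\nu=\min\{1-\theta,\gamma/(\beta+\gamma),1/2\}$. As in [13], concavity and (20) give

$$K_t(n)^\nu-K_t(n+1)^\nu\ge c\,|w(n+1)-w(n)|\qquad(n+1<n_0).$$

The step ending at $n_0$ has squared length at most $2\varepsilon(K_t(k)+Ct^{-\beta})$. Summation gives (21). Finally, (22) follows from (20) and (15). ■

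*Theorem 2:* For every initial value in $W$, the following hold.

1) If $t^\beta K_t(n)\to\infty$, then $K(n)/K_t(n)\to1$. For all $n>n_0$, $K(n)=O(t^{-\beta})$.
2) Relation (17) holds at all but $O(t^{\beta-\gamma})$ steps of the entire run, even if the run is infinite. For any two of the remaining steps $n<n'$,

$$R_{\rm gen}(n')-R_{\rm gen}(n)=(2\beta-1)\bigl[R_{\rm train}(n)-R_{\rm train}(n')\bigr]+O(t^{-\beta-\gamma}).\tag{23}$$

*Proof:* Part 1) follows from $|t^\beta K_t-t^\beta K|\le C(t^\beta K)^\rho$ and (15). By (22), only $O(t^{\beta-2\gamma})$ steps after $n_0$ have $|\nabla K_t|>t^{-\beta+\gamma}$. Corollary 1 applies to all the others. ■

The theorem gives the common belief a precise form. The two errors fall together down to the level $t^{-\beta}$. Outside the exceptional steps, every further decrease of the training error is paid for in generalization at the fixed rate $2\beta-1$.

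## V. Limit Equation of Overtraining

We now describe the motion that produces this loss. Call $(\omega,q,p)$ a *limit state* if, along some sequence $t\to\infty$, there are points $w_t\in W$ with

$$w_t\to\omega,\qquad -t^\beta K_t(w_t)\to q,\qquad -t^\beta\nabla K_t(w_t)\to p.$$

Above one singular point $\omega$ the network may be able to fit the noise in several ways, so $q$ need not be a function of $\omega$. It has, however, only finitely many branches.

*Lemma 3:* The fields $\xi$ determine a finite set $\mathcal C\ni0$, finitely many $C^1$ submanifolds $M_i$ of $\mathbb R^m$ contained in $W_0$, and $C^1$ functions $q_i>0$ on $M_i$, such that every limit state with $q>0$ satisfies the following.

1) $\omega\in M_i$ and $q=q_i(\omega)$ for some $i$.
2) For every such $i$, the orthogonal projection of $p$ on $T_\omega M_i$ is the gradient $\nabla q_i(\omega)$ of $q_i$ on $M_i$.
3) If $p=0$, then $q\in\mathcal C$.

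Appendix B gives the proof and a formula for the branches.

Introduce the slow time $\tau=\varepsilon n/t^\beta$. Let $\omega_t(\tau)$ be the linear interpolation of $w(n)$ in this time. Put $n(\tau)=\lfloor\tau t^\beta/\varepsilon\rfloor$ and $q^{(t)}(\tau)=-t^\beta K_t(n(\tau))$.

*Theorem 3:*

1) For each $\eta>0$, the value $-t^\beta K_t(n)$ lies within $\eta$ of $\mathcal C$ at all but $O(t^\beta)$ steps.
2) Let $w(0)$ be fixed. Suppose that gradient descent on $R_{\rm gen}$ from $w(0)$ stays in the interior of $W$ and converges to an interior point $w^*$. Then every sequence $t\to\infty$ has a subsequence along which $\varepsilon L_t/t^\beta\to T\in(0,\infty]$ and, on compact subintervals of $(0,T)$,

$$\omega_t\to\omega\ \text{uniformly},\qquad q^{(t)}\to q\ \text{pointwise},\qquad t^\beta K(n(\cdot))\to(2\beta-1)q\ \text{in measure}.$$

The path $\omega$ is absolutely continuous, lies in $W_0$, and starts at $\omega(0+)=w^*$. The function $q$ is nonnegative and nondecreasing. For almost every $\tau$, either $q=0$ and $\dot\omega=0$, or for some $i$,

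$$\omega\in M_i,\qquad q=q_i(\omega),\qquad \dot\omega=+\nabla q_i(\omega).\tag{24}$$

Finally, $\dot q=|\dot\omega|^2$ almost everywhere, and $\dot q>0$ at almost every $\tau$ with $q(\tau)\notin\mathcal C$.

*Proof:* After $n_0$, the level $-t^\beta K_t$ lies in $[-t^{-\gamma},C]$. There is $c_\eta>0$ such that, for large $t$, $t^\beta|\nabla K_t|\ge c_\eta$ at every point of $W$ whose level is in this interval and at least $\eta$ away from $\mathcal C$. Otherwise compactness would produce a limit state contradicting Lemma 3. Now (22) proves part 1).

For part 2), let $\bar w(k)$ be the population iterates. Their limit $w^*$ is stationary, so it lies in $W_0$. For fixed $k$ we have $w(k)\to\bar w(k)$. By (21), (22), and the Cauchy–Schwarz inequality, for $k\le n\le L_t$,

$$|w(n)-w^*|\le|\bar w(k)-w^*|+CK(\bar w(k))^\nu+C(n/t^\beta)^{1/2}+o(1).\tag{25}$$

Steps taken near $w^*$ are short and cannot leave $W$. Taking $k$ large therefore shows that $L_t\ge ct^\beta$.

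Between grid points, $\dot\omega_t(\tau)=-t^\beta\nabla K_t(n(\tau))$. For grid points $\tau_1<\tau_2$, (20) says that

$$\int_{\tau_1}^{\tau_2}|\dot\omega_t|^2\,d\tau\le2\bigl[q^{(t)}(\tau_2)-q^{(t)}(\tau_1)\bigr].\tag{26}$$

The right side is bounded after the time $\varepsilon n_0/t^\beta\to0$. The theorems of Arzelà–Ascoli and Helly give the first two convergences, and $\dot\omega_t\to\dot\omega$ weakly in $L^2$. Theorem 2 gives the third convergence and $\omega\in W_0$. The initial value follows from (25).

By (26), $\dot\omega=0$ almost everywhere on the interval where $q=0$. Suppose $q$ is differentiable at $\tau$ and $q(\tau)\notin\mathcal C$. By monotonicity, $q^{(t)}$ stays a distance $\eta>0$ from $\mathcal C$ on a neighborhood of $\tau$ for large $t$. Then (26) gives $\dot q(\tau)\ge c_\eta^2/2$.

It remains to prove (24), which we do on a compact time interval. By Fatou's lemma, $\liminf_t|\dot\omega_t(\tau)|<\infty$ for almost every $\tau$. Each finite accumulation point $p$ of $\dot\omega_t(\tau)$ gives a limit state $(\omega(\tau),q(\tau),p)$. Hence the sets

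$$A_i=\{\tau:\ \omega(\tau)\in M_i,\ q(\tau)=q_i(\omega(\tau))\}$$

cover $\{q>0\}$ up to a null set.

On $A_i$, let $P(\tau)$ be the projection on $T_{\omega(\tau)}M_i$. By Lemma 3, for each fixed $r$,

$$\bigl(P\dot\omega_t-\nabla q_i(\omega)\bigr)\,\mathbf 1\{|\dot\omega_t|\le r\}\to0\quad\text{almost everywhere on }A_i.$$

The set $\{|\dot\omega_t|>r\}$ has measure at most $C/r^2$. Thus $P\dot\omega_t\to\nabla q_i(\omega)$ in measure, and also weakly because the sequence is bounded in $L^2$. So $P\dot\omega=\nabla q_i(\omega)$ almost everywhere on $A_i$.

Almost every point of $A_i$ is an accumulation point of $A_i$ at which $\omega$ and $q$ are differentiable. Difference quotients taken within $A_i$ show that $\dot\omega\in T_\omega M_i$ and $\dot q=\nabla q_i\cdot\dot\omega$ there. This proves (24) and $\dot q=|\dot\omega|^2$. ■

Since $(2\beta-1)q_i$ is the rescaled generalization error, (24) is steepest ascent of that error. One exponent thus governs the size $t^{-\beta}$ of the error, the time scale $t^\beta$, and the exchange rate $2\beta-1$. The theorem permits upward jumps of $q$ between branches, and does not assert that the limit is unique at singular points.

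In the smooth situation considered in [8]–[10], there is a single explicit branch.

*Corollary 2:* Suppose that near $W$ the set $W_0$ is an analytic manifold whose tangent space is the kernel of $H=\nabla^2K$. Then $\beta=1$ is allowed. With $H^+$ the pseudoinverse, put

$$q_*(\omega)=\tfrac12\nabla G(\omega)^TH(\omega)^+\nabla G(\omega).\tag{27}$$

The limit in Theorem 3 satisfies $q=q_*(\omega)$ and $\dot\omega=\nabla q_*(\omega)$ on all of $(0,T)$.

*Proof:* We have $V\le C\operatorname{dist}(w,W_0)^2\le CK$, so $\beta=1$ is allowed. Take coordinates $s$ along $W_0$ and orthonormal normal coordinates $r$. Then $K=\frac12r^TH(s)r+O(|r|^3)$ and $G_t=g_t(s)\cdot r+O(|r|^2)$, where $H(s)$ is the normal block and $g_t\to g$ in $C^1$. The remainders keep their order under $\partial_s$ and lose one order under $\partial_r$. If $K=O(1/t)$, then $Y=\sqrt t\,r$ is bounded and

$$\begin{aligned}-tK_t&=g\cdot Y-\tfrac12Y^THY+o(1),\qquad \sqrt t\,\partial_rK_t=HY-g+o(1),\\ -t\,\partial_sK_t&=\partial_sg\cdot Y-\tfrac12Y^T(\partial_sH)Y+o(1).\end{aligned}\tag{28}$$

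By (15), this applies to every limit state, including those with $q=0$, and forces $Y\to H^{-1}g$. Hence $q=q_*(\omega)$, and the tangential part of $p$ is $\nabla q_*(\omega)$. The proof of (24) now applies with this single branch. Monotonicity of $q$ and continuity extend the identities to all $\tau$. ■

The vector $\nabla q_*(w^*)$ is a polynomial in Gaussian variables, so it vanishes with probability zero or one. In the first case the limiting generalization error almost surely increases strictly. When $W_0$ is a point no drift is possible, which explains why so little overtraining appears in [1].

## VI. Stopping With and Without Cross-Validation

The exchange law suggests stopping as soon as it comes into force. Let

$$\hat n=\min\{n:\ |\nabla R_{\rm train}(w(n))|\le(\log t)/t\}.\tag{29}$$

This rule uses no validation examples and no knowledge of $B$. A different gradient-based rule without validation was proposed in [14].

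*Theorem 4:*

1) Suppose the run stays in $W$, and let $w_\infty$ be any of its accumulation points. Then

$$K(\hat n)\le(1+o(1))\,K(w_\infty)+o(1/t).$$

2) Suppose $\beta=1$ is allowed and $w(0)$ is as in Theorem 3. Then $\hat n=O(t/\log^2t)$ and $w(\hat n)\to w^*$. For all but $O(t^{1-\gamma})$ later steps $n$,

$$R_{\rm gen}(n)-R_{\rm gen}(\hat n)=R_{\rm train}(\hat n)-R_{\rm train}(n)+O(t^{-1-\gamma}).$$

Under the hypothesis of Corollary 2, moreover, $tK(\hat n)\to q_*(w^*)$.

*Proof:* In 1), (20) shows that $\hat n$ is finite, that $w_\infty$ is stationary, and that $K_t(w_\infty)\le K_t(\hat n)$. Both points have $K\le t^{-1/8}$ by (16). We may assume $K(\hat n)>1/(t\log t)$. Theorem 1 then applies at $w(\hat n)$ with $\lambda=\log^2t$. In particular $K_t(w_\infty)<0$, so it also applies at $w_\infty$ with $\lambda=1$. Let the respective exponents be $\beta_1$ and $\beta_2$. Since $|K_t(w_\infty)|\ge|K_t(\hat n)|$, we have $\beta_2\le\beta_1$. If they are equal, the first part of (9) gives the claim. Otherwise $K(\hat n)=o(K(w_\infty))$.

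In 2), the bound on $\hat n$ follows from Lemma 2 and $L_t\ge ct$. If $\hat n\to\infty$, then (25) gives $w(\hat n)\to w^*$. If $\hat n=k$ along a subsequence, then $\bar w(k)$ is stationary and equals $w^*$. The displayed identity follows from Corollary 1 and Theorem 2. Finally, $K(\hat n)=O(1/t)$ by (17) and (15), and (28) gives $Y\to H^{-1}g$. ■

By (23), the training error measures late overtraining with vanishing relative error. We next show that a validation set cannot even determine its sign reliably. Let $R_{\rm cv}$ be the mean loss on $t'\to\infty$ further examples, and let $\Phi$ be the standard normal distribution function.

*Theorem 5:* Let $w,w'\in W$ depend on the training sample in any way, with $R_{\rm train}(w')\le R_{\rm train}(w)$ and $R_{\rm gen}(w')>R_{\rm gen}(w)$. Given the training sample,

$$\operatorname{Prob}\{R_{\rm cv}(w')<R_{\rm cv}(w)\}\ge\Phi\bigl(-C\sqrt{t'/t}\bigr)-o(1).$$

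*Proof:* Let $\Delta(z)=l(z,w')-l(z,w)$ have variance $s^2(w,w')$. Resolve $s^2$ on $U\times U$, repeat the construction of Appendix A over $W\times W$, and add the new charts to the coupling. This gives $\Delta-E\Delta=s\psi$, where the functions $\psi$ have mean zero, variance one, and a common square-integrable envelope. It also gives $|t^{-1/2}\sum_i\psi(z_i)|\le C$ uniformly.

The training mean of $\Delta$ is nonpositive, so $0<E\Delta\le Cs/\sqrt t$. In particular $s>0$. The validation mean is $E\Delta+sX/\sqrt{t'}$, where $X$ is the normalized validation sum of $\psi$. By Lindeberg's theorem and the common envelope, $X$ is asymptotically standard normal, uniformly in $\psi$. ■

For every fixed division ratio, the probability of preferring the overtrained network thus stays bounded away from zero.

## VII. A Solvable Network

Let $x$ be uniform on $\{\pm e_1,\dots,\pm e_N\}$ with $N\ge2$. Let $y$ equal $1+\mu x_1^2$ plus independent standard normal noise, where $\mu\in\{0,1\}$. The student has one linear hidden unit and an exponential output unit:

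$$l(z,w)=\tfrac12\bigl(y-e^{\alpha h\cdot x}\bigr)^2,\qquad w=(\alpha,h)\in\mathbb R\times\mathbb R^N.$$

The teacher is realizable exactly when $\mu=0$. With $v=\alpha h$,

$$NK=(\cosh v_1-1)(\cosh v_1-\mu)+\sum_{i\ge2}(\cosh v_i-1)\cosh v_i.\tag{30}$$

Start from a unit vector $h(0)\ne\pm e_1$, with $\alpha(0)$ and $\varepsilon$ fixed and small.

*Theorem 6:* The run is bounded for large $t$. Let $w_\infty$ be any accumulation point.

1) If $\mu=0$, then $2tK(\hat n)\to\chi^2_1$ and $2tK(w_\infty)\to\chi^2_N$ in law.
2) If $\mu=1$, then $tK(\hat n)$ and $t^{2/3}K(w_\infty)$ have finite, almost surely positive limits in law. Suppose $t'/t$ tends to a positive constant, and select an iterate whose validation error is within $1/t$ of the infimum along the run. Its excess error is at least $ct^{-2/3}$ with probability bounded away from zero.

*Proof:* The set $W=\{1/2\le|h|^2-\alpha^2\le2,\ K\le1\}$ is compact. It satisfies assumption 3) because $\alpha\,\partial_\alpha K=v\cdot\nabla_vK>0$ for $v\ne0$. A step changes $|h|^2-\alpha^2$ by $\varepsilon^2(|\nabla_hK_t|^2-|\partial_\alpha K_t|^2)$. By (20), the total change is at most $2\varepsilon K(w(0))+o(1)$, and $K(n)\le K(w(0))+o(1)$. So the run stays in $W$.

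The hypothesis of Corollary 2 holds on a small ball around $(0,h(0))$. The length estimate of Lemma 2, applied to $K$ through (3), shows that the population run stays inside this ball and converges to an interior point $(0,h^*)$. Let $\zeta$ be the limit of $t^{-1/2}\sum_i(y_i-1)x_i$. It is centered normal with covariance $\operatorname{diag}(1+\mu,1,\dots,1)/N$. Theorem 4 gives

$$tK(\hat n)\to\frac{N(h^*\cdot\zeta)^2}{2\bigl(|h^*|^2-\mu(h_1^*)^2\bigr)}>0,$$

and $K_t(\hat n)<0$ by (17).

At $w_\infty$ we therefore have $K_t<0$, so $\alpha\ne0$, and $v\to0$ as $t\to\infty$. Stationarity in $h$ gives $\nabla_vK_t=0$, that is, $\nabla_vK=t^{-1/2}(\zeta+o(1))$. For $\mu=0$, (30) yields $\sqrt t\,v\to N\zeta$ and $2tK\to N|\zeta|^2$. For $\mu=1$, it yields

$$t^{1/6}v_1\to(N\zeta_1)^{1/3},\qquad v_i=O(t^{-1/2})\ \ (i\ge2),\qquad t^{2/3}K\to\frac{|N\zeta_1|^{4/3}}{4N}.$$

Finally let $\mu=1$ and $K_{\rm cv}=R_{\rm cv}-R_{\rm cv}(w_0)$. Given the training realization, $t^{2/3}K_{\rm cv}(w_\infty)$ converges in law to $c_1-c_2\zeta_1'$, where $\zeta'$ is an independent copy of $\zeta$ and $c_2\ne0$. So, with probability bounded below, the selected iterate has $K_{\rm cv}\le-t^{-2/3}$. Uniformly on $W$ we have $K_{\rm cv}\ge-O_p(t^{-1/2})|v|$ and $|v|^4\le CK$, which gives the last claim. ■

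In the realizable case the gain from early stopping is a factor $N$ in the mean of the limiting error, against half a parameter for a regular machine. This is the effect that Fukumizu [3] found for linear networks. In the unrealizable case overtraining changes the rate of convergence, and cross-validation with a fixed split does not restore it.

## VIII. Concluding Remarks

We have given a theory of late training that holds for every analytic machine with a unique optimal function. After the optimal set has been reached, gradient descent moves along it so as to increase the generalization error. The increase is $2\beta-1$ times the observed decrease of the training error, and it takes $O(t^\beta)$ steps apart from waiting near finitely many levels. Hence a rule based on the gradient alone is asymptotically never worse than exhaustive training, and can be better by a power of $t$.

The theory has limits. The machine and the teacher are fixed as $t$ grows, and the constants are not uniform in them. Weights escaping to infinity and nonanalytic activations are not covered. Nothing is claimed about the exceptional steps of Theorem 2, during which an ideal rule may gain more, as it does in [1]. It remains open which branch of (24) is selected at a singular point.

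## Appendix A: Proof of Lemma 1

The function $F(z,u)=K(\pi(u))-f(z,\pi(u))$ is holomorphic for $|u_j|<3$ and has a square-integrable envelope. For real $u$ its $L^2$ norm is $|u^b|\tilde\kappa(u)^{1/2}$. So for every $\psi\in L^2$, the analytic function $E[\psi F(\cdot,u)]$ is $O(|u^b|)$, and its Taylor series contains only multiples of $u^b$. The other Taylor coefficients of $F$ therefore vanish almost surely, and

$$F(z,u)=u^b\varphi(z,u),\qquad E\varphi=0,\qquad E\varphi^2=\tilde\kappa\quad(u\text{ real}).$$

By the maximum principle, $\varphi$ has a square-integrable envelope on $|u_j|\le2$. Putting $\xi_t=t^{-1/2}\sum_i\varphi(z_i,\cdot)$ gives (5).

Regard $\xi_t$ as an element of the Hilbert space of square-integrable holomorphic functions on $|u_j|<2$. Treat $G_t$ in the same way on finitely many polydiscs covering $W'$. The central limit theorem holds in the direct sum of these separable Hilbert spaces, because the summands have finite second moments. Skorokhod's representation makes the convergence almost sure, and Cauchy's estimates give convergence of derivatives. This proves 1).

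Part 2) is a form of Bulinskaya's lemma [15], which we prove directly. If (6) fails at $u$, then $u$ is both a zero and a critical point of the restriction of $\xi$ to the set

$$\{u'\in(-2,2)^m:\ u_j'=0\text{ exactly when }u_j=0\}.$$

There are finitely many sets of this form. Fix a point $u^0$ in one of them and write $\xi=\xi(u^0)k+\xi'$, where $k(u)=E[\xi(u)\xi(u^0)]/\tilde\kappa(u^0)$. The field $\xi'$ is independent of $\xi(u^0)$, and $k\ne0$ on a nonrandom neighborhood of $u^0$.

A critical zero in this neighborhood makes $-\xi(u^0)$ a critical value of the restriction of $\xi'/k$. By Sard's theorem these values form a null set, and $\xi(u^0)$ has a density. The event thus has probability zero. Countably many neighborhoods suffice. ■

## Appendix B: Proof of Lemma 3

*The branches.* Choose a chart, a sign, and a set $J$ of indices such that $b_j=\rho a_j$ for all $j\in J$ and $a_j>0$ for some $j\in J$. Define

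$$Z(u)=\pm\,\xi(u)\,\kappa(u)^{-\rho}\prod_{j\notin J}|u_j|^{b_j-\rho a_j},$$

$$S=\{u\in(-\tfrac32,\tfrac32)^m:\ u_j=0\text{ exactly for }j\in J,\ Z(u)>0\},$$

$$Q(u)=\max_{x>0}\bigl(x^\rho Z(u)-x\bigr)=(1-\rho)\rho^{2\beta-1}Z(u)^{2\beta}\qquad(u\in S).$$

There are finitely many pairs $(S,Q)$, and $\pi(S)\subset W_0$. We claim that for every limit state with $q>0$ there are a pair $(S,Q)$ and $u\in S$ with

$$\omega=\pi(u),\qquad q=Q(u),\qquad p\cdot\partial_j\pi(u)=\partial_jQ(u)\quad(j\notin J).\tag{B.1}$$

Pass to a subsequence with $w_t=\pi(u_t)$ in one chart and $u_t\to u\in I$. By (15), Theorem 1 applies with bounded $\lambda$. Its exponent is $\beta$, because $|K_t(w_t)|\asymp t^{-\beta}$. Hence $t^\beta K(w_t)\to x:=(2\beta-1)q$. By (13) and $K(w_t)\to0$, the set $J=\{j:u_j=0\}$ is of the kind specified above.

The number $u_t^b$ is nonzero by (5), since $K_t(w_t)<0$. We may assume that its sign is constant, and use that sign in $Z$. Define $Z_t$ like $Z$ with $\xi_t$ in place of $\xi$, and put $X=t^\beta K\circ\pi$. Since $\beta\rho=\beta-1/2$, (5) gives, near $u_t$,

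$$-t^\beta K_t\circ\pi=X^\rho Z_t-X.\tag{B.2}$$

In the limit, $x^\rho Z(u)=q+x=x/\rho$. Thus $Z(u)>0$, $x$ is the maximizer defining $Q(u)$, and $q=Q(u)$. For $j\notin J$, the derivative of the right side of (B.2) is

$$(\rho X^\rho Z_t-X)\bigl(a_j/u_j+\partial_j\log\kappa\bigr)+X^\rho\partial_jZ_t.$$

At $u_t$, the first bracket tends to zero and the second is bounded. The limit is $x^\rho\partial_jZ(u)=\partial_jQ(u)$. The derivative of the left side tends to $p\cdot\partial_j\pi(u)$. This proves (B.1).

*Finiteness.* Since $\rho$ and $\beta$ are rational, the sets $S$ and the graphs of $Q$ and $\pi|_S$ are globally subanalytic, or *definable* for short. We use the following facts [16].

- Definable sets are closed under Boolean operations, projections, and closure, and closure preserves dimension.
- Each definable set is a finite union of connected $C^1$ cells. A cell in $\mathbb R^{m+1}$ is a graph or a band over a cell in $\mathbb R^m$.
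- A definable subset of full dimension in a cell has interior in that cell.
- A definable family of nonempty sets has a definable selection, and a definable map on a cell is $C^1$ off a set of lower dimension.

Let $\Lambda$ be the definable set of all triples satisfying (B.1) for some $(S,Q)$ and $u$. Let $\Gamma$ be its projection to $(\omega,q)$.

The function $Q$ is constant on each cell of $\{u\in S:dQ=0\}$, so it has finitely many critical values. Let $\mathcal C$ consist of zero and all these values. Then (B.1) proves part 3).

Next fix $\omega$ and $(S,Q)$, and consider the $u$ for which (B.1) holds with some $q,p$. Along each cell of this set $d\pi=0$, and hence $dQ=0$. So $\Gamma$ has finitely many points above each $\omega$.

*Projection property.* The following argument adapts the projection formula for subgradients of Bolte, Daniilidis, Lewis, and Shiota [17]. Its use along curves in Section V follows [18]. We show by induction on dimension that every definable $\Gamma'\subset\Gamma$ is a finite union of graphs on which part 2) holds for all triples of $\Lambda$.

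Since its fibers are finite, $\Gamma'$ is a finite union of graphs of $C^1$ functions $\bar q$ on cells $M$. Let $M^\times$ be the definable set of $\omega\in M$ for which some $(\omega,\bar q(\omega),p)\in\Lambda$ violates part 2). It is empty if $\dim M=0$.

Suppose $\dim M^\times=\dim M$. On an open part of $M$ we can then select a violating $p(\omega)$ and a corresponding $u(\omega)$ in a single pair $(S,Q)$, with $u$ of class $C^1$. Differentiate $\pi(u(\omega))=\omega$ and $Q(u(\omega))=\bar q(\omega)$. For $e\in T_\omega M$, (B.1) gives

$$d\bar q(e)=dQ(du(e))=p\cdot d\pi(du(e))=p\cdot e,$$

contrary to the choice of $p$.

The closure of $M^\times$ in $M$ therefore has lower dimension. Keep the graph over its complement, and apply the induction hypothesis to the graph over the closure. Taking $\Gamma'=\Gamma$ proves parts 1) and 2). ■
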